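# Multiple Play Lets Anonymous Delayed Feedback Identify Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $k$ of $K$ arms in each of $T$ rounds. The $k$ losses of a round come back together after an unknown delay of at most $\bar d$, with neither a time stamp nor the names of the arms. For $k\le K/2$ and $T\ge \bar d^3K$, we show that the minimax regret against an oblivious adversary is
$$\sqrt{(k+\bar d)KT}+k\sqrt{\bar dT}$$
up to logarithmic factors. Hence, once $k\ge\min\{\bar d,\sqrt K\}$, anonymous feedback is as good as fully labeled feedback, up to such factors. This fails for single play, and for every method that only adds up the arriving losses. The proposed algorithm, STAMP.M, writes time stamps into its choice of arms and reads them back from correlations among the loss vectors.

## I. Introduction

In an adversarial multi-armed bandit, a learner repeatedly chooses among $K$ arms with arbitrary losses and sees only the losses of its own choices. With multiple play it chooses $k$ distinct arms per round [1].

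The cost of delaying this feedback depends on what the feedback says about its origin. For single play with time stamps, delays up to $\bar d$ give regret of order $\sqrt{KT}+\sqrt{\bar dT\log K}$ [2]. With anonymous feedback the rate is $\sqrt{\bar dKT}$ up to logarithms [3]. Losing the association between losses and actions thus turns an additive cost into a multiplicative one.

Odeyomi [4] raised the association problem for multiple play. In one of his examples, a transmitter hops among sets of channels and cannot tell which set a late report refers to. His setting has two features: the $k$ losses of a round share one delay, and the action behind them is unknown. We show that the first feature largely cures the second.

This paper contributes (i) an algorithm for feedback with no time stamps and no arm labels, (ii) a matching lower bound, and (iii) a proof that the gain disappears when the arriving vectors are summed. Up to logarithms, the minimax rates for long horizons are:

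| Feedback | Minimax regret |
|---|---|
| Labels and time stamps [5] | $\sqrt{kKT}+k\sqrt{\bar dT}$ |
| Unlabeled vectors (Theorems 1, 2) | $\sqrt{(k+\bar d)KT}+k\sqrt{\bar dT}$ |
| Sums of unlabeled vectors (Theorem 3) | $\sqrt{k\bar dKT}$ |

### A. Related work

DEXP3 [6] and its multiple-play version DEXP3.M [4] work without time stamps. The bound stated in [4] is $O(\sqrt{\bar dk(T+D)K(1+\ln K)})$, where $D$ is the total delay. Both estimators must be told which arms produced each loss, so they leave the association problem open.

Anonymous feedback has been studied for single play [3], [7], [8] and for stochastic set selection [9]. These methods repeat an action and add up what arrives. Here that approach gives $\sqrt{k\bar dKT}$, the best rate we know how to obtain from earlier techniques. We improve it by a factor $\sqrt{\min\{k,\bar d,K/k\}}$, up to logarithms.

Several tools are borrowed. The random schedule follows [10] and [3], and virtual slots come from [6]. Separate learning rates for bandit feedback and for delay appear in [2], and our regularizer is that of [5]. Lemma 2 is a leave-one-out argument of the kind used for kernel machines [11]. The lower bounds use information counting as in [12] and the "blanket" idea of [13]. The terms $\sqrt{kKT}$ and $k\sqrt{\bar dT}$ of Theorem 2 are known (see [5]) and are reproved for completeness.

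## II. Problem setting

### A. Classic Adversarial Bandit with Multiple Play

In round $t$ the learner chooses a set $a_t=\{i_1<\dots<i_k\}\subseteq\{1,\dots,K\}$ and suffers $\sum_{i\in a_t}\ell_t(i)$. Its regret is
$$Reg_T=\mathbb E\sum_{t=1}^T\sum_{i\in a_t}\ell_t(i)-\min_{|a|=k}\sum_{t=1}^T\sum_{i\in a}\ell_t(i).$$
In the classic game, the loss vector $(\ell_t(i_1),\dots,\ell_t(i_k))$ is observed at once.

### B. Delayed Adversarial Bandit with Unlabeled Loss Vectors

Now the loss vector of round $t$ arrives at the end of round $t+d_t$, where $d_t\le\bar d$. At the end of each round, the learner sees only the multiset of vectors arriving then. Each vector is a list of $k$ numbers, and reveals neither $t$, $d_t$ nor $a_t$.

Since an action is a set, its losses are listed by increasing arm index. Theorem 3 also considers a learner who may choose the order.

The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants.

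## III. Proposed Algorithm

Holding an arm fixed makes its total loss readable from one position, but samples few arms. Changing arms in every round samples many, but requires matching vectors to rounds. Matching is sometimes impossible: if all losses are independent fair coins, the vectors say nothing about the actions. In that case, however, the differences between arms cancel over time, and holding is accurate.

STAMP.M (self time-stamping for multiple play) enforces this alternative on every loss sequence. It computes a weight $w_t\in[0,1]$ for each received vector. Vectors of positive weight are matched to their rounds, and the remainder $\sum_t(1-w_t)\ell_t$ varies little between neighbouring arms.

Set
$$n=2\bar d,\qquad R=\lceil\log_2n\rceil,\qquad \Lambda=\lceil\log_2KT\rceil+1,$$
$$\rho=\frac1{2R+2},\qquad \delta=(KT)^{-8},\qquad \tau=32k+256n\ln\frac1\delta .$$
Let $\mathcal P=\{p\in[0,1]^K:\sum_ip(i)=k\}$ and $\mathcal P_0=\{p\in\mathcal P:\min_ip(i)\ge1/(KT)\}$.

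The basic step is an *experiment* with input $p\in\mathcal P_0$. It occupies $n$ rounds, numbered $1,\dots,n$. It receives the vectors of a fixed unknown subset $U$ of these rounds, and outputs an estimate $\hat L$ of $L=\sum_{t\in U}\ell_t$.

**Cells.** For $s=1,\dots,\Lambda$, *class* $s$ consists of the arms with $2^{-s}<p(i)\le2^{1-s}$. In index order, cut it into $J_s$ *groups* of $M_s=3\cdot2^s$ arms and fewer than $M_s$ *leftover* arms. A group has $p$-mass in $(3,6]$, so $J_s\le k/3$.

Draw a set $S$ by systematic sampling [14]. That is, lay half-open intervals of lengths $p(i)$ end to end on $[0,k)$, class by class. Select those containing one of $x,x+1,\dots,x+k-1$, with $x$ uniform on $[0,1)$. Then $S$ has $k$ arms, has marginals $p$, and contains at least $3J_s$ arms of class $s$.

The arms of $S$ separate the other arms into $k+1$ gaps, possibly empty. A *piece* is a nonempty intersection of a group with a gap. Each class has at most $J_s+k\le2k$ pieces. Remove at most two arms from each piece to make its size a multiple of three. If at least $4R+10$ arms remain, they form a *cell*.

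Arms in no cell are *loose*. The leftover arms have total mass at most $6\Lambda$, and there are $O(k\Lambda^2)$ other loose arms.

**Triples.** Put $(c_1,c_2,c_3)=(1,-2,1)$. The *contrast* of $f\in\mathbb R^K$ on a triple $A=(A_1<A_2<A_3)$ is $\Delta f(A)=\sum_qc_qf(A_q)$. A cell $C$ uses two kinds of random triple.

- A *uniform triple* takes independent uniform arms from the consecutive thirds $C_1,C_2,C_3$ of $C$.
- A *silent triple* picks a uniformly random run of $2R+5$ consecutive members of $C$, and names them $-R-2,\dots,R+2$. It draws an integer $\xi$ from the law $\Pr(\xi=x)=2^{-|x|}/3$, conditioned on $|\xi|\le R+1$. The triple is $(\xi-1,\xi,0)$ if $\xi<0$, $(-1,0,1)$ if $\xi=0$, and $(0,\xi,\xi+1)$ if $\xi>0$.

**Modes.** After drawing $S$, the experiment independently chooses one of three modes. Any coordinate of $\hat L$ not defined below is zero.

*Plain mode* has probability $1/4$. Play an independent copy $S'$ of $S$ in all rounds. For loose $i\in S'$, read $L(i)$ by summing its position, and set $\hat L(i)=4L(i)/p(i)$.

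*Probe mode* has probability $1/4$. Choose a class $s$ uniformly, and write $J=J_s$ and $M=M_s$. Each of its groups independently activates at most one of its cells, choosing $C$ with probability $|C|/M$. For each active cell, drop the three lowest remaining class-$s$ arms of $S$. In every round, play the rest of $S$ and one triple from each active cell. Each active cell independently takes one of $2R+2$ equally likely roles:

- *Hold:* play one uniform triple $A$ in all rounds.
- *Fresh:* play an independent uniform triple $A^t$ in each round $t$.
- *Tag $(r,b)$*, for $1\le r\le R$ and $b\in\{0,1\}$: let $B_{r,b}$ be the set of rounds $t$ for which the $r$-th binary digit of $t-1$ is $b$. Play one uniform triple throughout $B_{r,b}$, and independent silent triples in the other rounds.

Active cells lie in gaps of $S$ and have disjoint index ranges. Each therefore occupies the same three known positions in every loss vector.

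*Balance mode* has probability $1/2$. Let $v_t$ be the vector of marginals of round $t$ in probe mode, averaged over all random choices including $S$. Play round $t$ by systematic sampling from $(3p-v_t)/2$.

**Decoding.** In probe mode, each received vector gives vectors $y_t^{r,b}\in[-2,2]^J$. Coordinate $j$ is the observed contrast of group $j$ if that group has an active cell with role $(r,b)$, and is zero otherwise.

Start with $w^0_t=1$ for $t\in U$. For $r=1,\dots,R$, compute for both values of $b$
$$z^{r,b}=\arg\min_{0\le z\le w^{r-1}}\ \frac12\Big\|\sum_{t\in U}z_ty^{r,b}_t\Big\|^2+\frac12\|z\|^2-\tau\sum_{t\in U}z_t, \tag{1}$$
and set
$$w^r_t=w^{r-1}_t-\min\{z_t^{r,0},z_t^{r,1}\}. \tag{2}$$
Guess that digit $r$ is $0$ if $z^{r,0}_t<w^{r-1}_t$, and $1$ otherwise. Let $\hat t$ be the round spelled by these guesses, capped at $n$, and let $w=w^R$.

The index $t$ is only a name here. The minimizer in (1) is unique, so the learner may list the received vectors in any order.

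**Estimation.** Let $\omega=4\Lambda M/(3\rho)$ and $f=\sum_{t\in U}(1-w_t)\ell_t$. For an active cell $C$, put $h=|C|/3$. For $i\in C_q$, set
$$\hat L(i)=\omega\sum_{t\in U}w_t\,\ell_t(A^t_q)\,\mathbb I(A^{\hat t}_q=i)\qquad\text{if $C$ is fresh}, \tag{3}$$
$$\hat L(i)=\frac\omega h\Big(f(A_q)-\frac{\Delta f(A)}{c_q}\Big)+\omega\,\mathbb I(A_q=i)\frac{\Delta f(A)}{c_q}\qquad\text{if $C$ holds}. \tag{4}$$
Every loss in (3) and (4) is read from a known position of a received vector.

### A. Mapping from real to virtual slots

Virtual slot $m$ is the window $W_m=\{(m-1)\bar d+1,\dots,m\bar d\}$. Rounds outside $\{1,\dots,T\}$ are simulated and generate no losses or vectors. Let $U_m$ be the set of rounds whose vectors arrive during $W_m$, and let $L_m=\sum_{t\in U_m}\ell_t$.

Then $U_m\subseteq W_{m-1}\cup W_m$, so an experiment on these two windows estimates $L_m$. The sets $U_1,\dots,U_N$, with $N=\lceil T/\bar d\rceil+1$, partition the rounds.

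For $\eta,\gamma>0$, define
$$\Psi(p)=\sum_i\Big(-\frac{\ln p(i)}\eta+\frac{p(i)\ln p(i)}\gamma\Big),\qquad p_m=\arg\min_{p\in\mathcal P_0}\ \Psi(p)+\sum_{j=1}^{m-3}\langle g_j,p\rangle, \tag{5}$$
where the $g_j$ are produced as in Table 1.

| Table 1: STAMP.M |
|---|
| **Initialization:** draw fair bits $\beta_0,\dots,\beta_N$. Slot $m$ is *selected* if $\beta_m=1$ and $\beta_{m-1}=0$. |
| **For** $m=1,\dots,N$: |
| Step 1: before $W_{m-1}$ begins, compute $p_m$ by (5). |
| Step 2: if $m$ is selected, run an experiment with input $p_m$ on $W_{m-1}\cup W_m$, using only the vectors received in $W_m$, and set $g_m=4\hat L$. Otherwise set $g_m=0$. |
| Step 3: if neither $m$ nor $m+1$ is selected, play $W_m$ by systematic sampling from $p_m$. |

Consecutive slots are never both selected, so experiments do not overlap.

### B. Upper bound on the regret

**Assumption 1:** The losses $\ell_t\in[0,1]^K$ and the delays are fixed before play.

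**Assumption 2:** The learner knows $T$ and an integer $1\le\bar d\le T$ with $0\le d_t\le\bar d$ for all $t$.

We use the local norms $\|x\|_p^2=\sum_ix(i)^2/\lambda_p(i)$ and $\|g\|_{p,*}^2=\sum_i\lambda_p(i)g(i)^2$, where
$$\lambda_p(i)=\Big(\frac1{\eta p(i)^2}+\frac1{\gamma p(i)}\Big)^{-1}\le\min\{\eta p(i)^2,\ \gamma p(i)\}. \tag{6}$$

**Lemma 1:** A silent triple $A$ of a cell $C$ satisfies $\Pr(i\in A)\le6/|C|$ for every $i$, and $|\mathbb E\,\Delta\ell(A)|\le1/n$ for every $\ell\in[0,1]^K$.

**Proof:** There are $|C|-2R-4\ge|C|/2$ runs. Arm $i$ has a different name in each run containing it, and the inclusion probabilities of all names sum to $3$. This gives the first claim.

Fix a run, and extend $\ell$ from its names to $\mathbb Z$ by zero. Let $\pi_q$ be the law of $A_q$ when $\xi$ is not conditioned. For $x<0$ we have $\pi_1(x)=2\pi_2(x)$ and $\pi_3(x)=0$, and symmetrically for $x>0$. All three laws give mass $1/3$ to $0$. Thus $\pi_1-2\pi_2+\pi_3=0$, and the contrast has mean zero.

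The contrast lies in $[-2,2]$, and the conditioning removes probability $2^{-R}/3\le1/6$. The conditional mean therefore has absolute value at most $2^{-R}\le1/n$. ∎

**Lemma 2:** Consider one program (1), with superscripts omitted, and fix $t\in U$. Let $z$ be its minimizer, and let $z'$ be the minimizer under the extra constraint $z'_t=0$. Put $u=\sum_vz_vy_v$ and $u'=\sum_vz'_vy_v$. Then $\|u\|^2,\|u'\|^2\le2\tau n$. Moreover, if
$$\langle y_t,u'\rangle+\|y_t\|^2+1<\tau, \tag{7}$$
then $z_t=w^{r-1}_t$.

**Proof:** Call the objective $\Phi$. The norm bounds follow from $\Phi(z),\Phi(z')\le\Phi(0)=0$.

We have $\partial_v\Phi(z)=\langle y_v,u\rangle+z_v-\tau$. For $v\ne t$, optimality of both points in coordinate $v$ gives
$$(\partial_v\Phi(z)-\partial_v\Phi(z'))(z_v-z_v')\le0 .$$
Summing over $v\neq t$ yields $\langle u-u',\,u-u'-z_ty_t\rangle\le0$, so $\|u-u'\|\le\|y_t\|$. Under (7) it follows that $\partial_t\Phi(z)<0$, so $z_t$ is at its upper limit. ∎

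For the chosen class, define the positive semidefinite quadratic form
$$Q(z)=\sum_{C}\frac{|C|}M\,\mathbb E\Big(\sum_{t\in U}z_t\,\Delta\ell_t(A^C)\Big)^2 .$$
The sum runs over the cells of the class, and the expectation is only over a uniform triple $A^C$ of $C$. Trivially $Q\le4kn^2$ on $[0,1]^U$. The next lemma replaces $kn^2$ by $kn+n^2$, up to logarithms, for the part that is not decoded.

**Lemma 3:** Condition on $S$, probe mode and the class. With probability at least $1-3Rn\delta$, both of the following hold:

(i) $\hat t=t$ whenever $w_t>0$;

(ii) $Q(\mathbf 1-w)\le48R^2\tau n/\rho$.

**Proof:** (i) Fix $(r,b)$ and $t\in U\setminus B_{r,b}$. Condition on every random choice except the silent triples played in round $t$ by cells of role $(r,b)$. This fixes $w^{r-1}$ and the vector $u'$ of Lemma 2.

The coordinates of $y_t$ are then independent and lie in $[-2,2]$. By Lemma 1 their means are at most $1/n$ in absolute value. Hence
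$$\mathbb E\langle y_t,u'\rangle\le\frac{\sqrt J}n\sqrt{2\tau n}\le\sqrt{2k\tau}\le\frac\tau4 .$$
By Hoeffding's inequality, $\langle y_t,u'\rangle$ exceeds its mean by more than $\tau/4$ with probability at most $\exp(-\tau/(256n))\le\delta$. Also $\|y_t\|^2+1\le5k<\tau/2$. By Lemma 2, outside an event of probability $Rn\delta$,
$$z^{r,b}_t=w_t^{r-1}\quad\text{for all $r,b$ and all }t\in U\setminus B_{r,b}. \tag{8}$$

Under (8), a round $t\in B_{r,b}$ has $w^r_t=w_t^{r-1}-z_t^{r,b}$. If $w_t>0$, then $w_t^r>0$ for every $r$. Thus $z_t^{r,b}<w_t^{r-1}=z_t^{r,1-b}$, and every digit is guessed correctly. Telescoping also gives
$$\mathbf 1-w=\sum_{r,b}z^{r,b}\,\mathbf 1_{B_{r,b}}, \tag{9}$$
with products taken coordinatewise.

(ii) We use the following case of the matrix Chernoff bound [15, Theorem 1.1]. Suppose finitely many independent positive semidefinite matrices of order at most $n$ have norm at most $x$, and their means sum to $I$. Then their sum dominates $I/2$, except with probability at most $ne^{-1/(8x)}$.

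Fix $(r,b)$. Let $X_j$ be the outer product of $(y_t^{r,b}(j))_{t\in U}$ with itself, and let $\Gamma=\sum_j\mathbb EX_j$. The $X_j$ are independent and have norm at most $4n$. Append deterministic summands of norm at most $4n$ that add up to $\tau I$, and conjugate all summands by $(\Gamma+\tau I)^{-1/2}$. The bound with $x=4n/\tau$ shows that, except with probability $n\delta$,
$$\Gamma\preceq2\sum_jX_j+\tau I.$$
On this event, Lemma 2 gives $(z^{r,b})^\top\Gamma z^{r,b}\le5\tau n$.

Now take any fixed $z\in[0,1]^U$, and suppose group $j$ activates $C$ with role $(r,b)$. Write $\sum_tz_ty_t^{r,b}(j)=G+G'$, where $G$ collects the rounds in $B_{r,b}$. The two terms are independent, and $|\mathbb EG'|\le1$ by Lemma 1. Therefore
$$\mathbb E(G+G')^2\ge\mathbb E(G+\mathbb EG')^2\ge\tfrac12\mathbb EG^2-1 .$$
Summing over cells gives
$$z^\top\Gamma z\ge\tfrac\rho2\,Q(z\mathbf 1_{B_{r,b}})-J .$$
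This inequality is deterministic and holds on all of $[0,1]^U$, so it applies to $z^{r,b}$. Hence $Q(z^{r,b}\mathbf 1_{B_{r,b}})\le12\tau n/\rho$.

A union bound over the $2R$ tags, together with (9) and the triangle inequality for $\sqrt Q$, finishes the proof. ∎

**Lemma 4:** For every $p\in\mathcal P_0$, every $U$ and all losses, the experiment has these properties:

(a) each round plays $k$ distinct arms, with marginals $p$;

(b) $\sum_ip(i)^2\hat L(i)^2=O(\Lambda^4kn^2)$ always;

(c) $\|\mathbb E\hat L-L\|_1=O(1/T)$;

(d) $\mathbb E\|\hat L\|^2_{p,*}=O(V)$, where $V=\Lambda^8\big(\eta(kn+n^2)+\gamma kn^2\big)$.

**Proof:** (a) The set $S$ has enough class-$s$ arms to drop, and cells are disjoint from $S$. So probe mode plays $k$ distinct arms. By Lemma 1, an arm of class $s$ has $v_t(i)\le p(i)+6/M_s\le3p(i)$.

Classes $1$ and $2$ have no cells, because $M_s\le12<4R+10$. Hence $v_t(i)=p(i)$ whenever $p(i)>1/4$. It follows that $(3p-v_t)/2\in\mathcal P$, and the three modes average to $p$.

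(b) Let $\tilde L$ be the ideal estimate obtained by writing $t$ for $\hat t$ in (3). We prove (b) for both $\hat L$ and $\tilde L$. In plain mode the sum is at most $16kn^2$. In probe mode, arms of the chosen class satisfy
$$p(i)\,\omega\le8\Lambda/\rho=O(\Lambda^2). \tag{10}$$
There are at most $k$ active cells, and on each the estimate has $\ell_1$ norm at most $15n\omega$. This proves (b).

(c) We first show that $\tilde L$ is unbiased given $S$. This is immediate for loose arms. A cell $C$ is active with any specified role with probability
$$\frac14\cdot\frac1\Lambda\cdot\frac{|C|}M\cdot\rho=\frac h\omega .$$
Fix the choices of all other groups. If $C$ is fresh or holds, its group contributes zero to every $y_t^{r,b}$. So $w$ is the same fixed vector in both cases.

For $i\in C_q$, the ideal version of (3) then has mean $(\omega/h)\sum_tw_t\ell_t(i)$. Independence of $A_1,A_2,A_3$ gives
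$$\mathbb E[\Delta f(A)\mid A_q=i]-\mathbb E\,\Delta f(A)=c_q\big(f(i)-\mathbb Ef(A_q)\big),$$
so (4) has mean $(\omega/h)f(i)$. The two means add up to $(\omega/h)L(i)$, and thus $\mathbb E\tilde L=L$.

By Lemma 3, $\hat L\ne\tilde L$ with probability $O((KT)^{-6})$. By (b), both have $\ell_1$ norm $O((KT)^4)$. This proves (c).

(d) By (b) and (6), the event $\hat L\neq\tilde L$ contributes $O(V)$. We therefore bound $\tilde L$, given $S$.

A loose arm has second moment at most $4n^2/p(i)$. Using $\lambda_p(i)\le\eta p(i)^2$, the leftover arms contribute $O(\Lambda\eta n^2)$. Using $\lambda_p(i)\le\gamma p(i)$, the other loose arms contribute $O(\Lambda^2\gamma kn^2)$.

For an arm in a cell, the fresh role contributes a second moment of at most
$$\frac h\omega\cdot\omega^2\Big(\frac nh+\frac{n^2}{h^2}\Big)=\omega n+\frac{\omega n^2}h .$$
At the cost of a factor two, we treat the two terms of (4) separately. The first is at most $3n\omega/h$ in absolute value, and contributes at most $9\omega n^2/h$.

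Weight the terms $\omega n$ by $\eta p(i)^2$. By (10), they total $O(\Lambda^2\eta kn)$. Weight the terms $\omega n^2/h$ by $\gamma p(i)$. They total $O(\Lambda^2\gamma n^2)$ per cell, and there are at most $2k\Lambda$ cells.

By (10), the second term of (4) contributes
$$O(\Lambda^4\eta)\ \mathbb E\sum_{\text{holding cells}}(\Delta f(A))^2 .$$
Condition on probe mode, the class, the set of groups with tag roles, and all choices of those groups. This fixes $w$. A group has no tag role with probability at least $2\rho$. So a cell $C$ of any remaining group holds with conditional probability at most $|C|/M$.

The conditional expectation of the sum is thus at most $Q(\mathbf 1-w)$. Lemma 3 and the bound $Q\le4kn^2$ give $\mathbb EQ(\mathbf 1-w)=O(\Lambda^4(kn+n^2))$. ∎

**Lemma 5:** Run Table 1 with any experiment satisfying (a)–(d) for some $V\ge\gamma kn^2$. Suppose $\eta\le\eta_0:=c_0/(\Lambda^2\sqrt k\,\bar d)$, where $c_0>0$ is a small enough absolute constant. Then
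$$Reg_T=O\Big(\frac{\Lambda K}\eta+\frac{\Lambda k}\gamma+\frac{TV}{\bar d}+k\Big).$$

**Proof:** Let $\mathcal F_m$ be generated by $\beta_0,\dots,\beta_m$ and the random seeds of the experiments up to slot $m$. Then $g_m$ is $\mathcal F_m$-measurable, and $p_m,p_{m+1}$ are $\mathcal F_{m-2}$-measurable. Given $\mathcal F_{m-2}$, each of the slots $m$ and $m+1$ is selected with probability $1/4$. So, conditionally on $\mathcal F_{m-2}$:

- the mean of $g_m$ is within $O(1/T)$ of $L_m$ in $\ell_1$;
- the mean of $\|g_m\|_{p_m,*}^2$ is $O(V)$;
- each real round of $W_m$ has marginals $\frac34p_m+\frac14p_{m+1}$.

We next bound the movement of the iterates. Let $p,p'$ be minimizers in (5) whose linear terms differ by $g$, and put $\zeta=\|p'-p\|_p$. Then $|p'(i)-p(i)|\le\sqrt\eta\,\zeta\,p(i)$. Using $(x'-x)\ln(x'/x)\ge(x'-x)^2/\max\{x,x'\}$, and then optimality of $p$ and $p'$, we get
$$\frac{\zeta^2}{1+\sqrt\eta\,\zeta}\le\langle\nabla\Psi(p')-\nabla\Psi(p),p'-p\rangle\le\zeta\|g\|_{p,*}.$$
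Hence $\zeta\le2\|g\|_{p,*}$ whenever $\sqrt\eta\|g\|_{p,*}\le1/2$.

By (b) and the choice of $\eta_0$, we have $\sqrt\eta\|g_m\|_{p_m,*}\le1/64$. We claim that each update changes every coordinate by a relative amount of at most $1/16$. Indeed, $p_0=\dots=p_3$. If the claim holds up to $p_{m+2}$, the norms at $p_m$ and $p_{m+2}$ agree within a factor two. Then
$$\|p_{m+3}-p_{m+2}\|_{p_{m+2}}\le4\|g_m\|_{p_m,*}\le\frac1{16\sqrt\eta},$$
which continues the induction. It follows that
$$\mathbb E\|p_j-p_m\|^2_{p_m}=O(V)\qquad\text{for }|j-m|\le3. \tag{11}$$

A round $t\in U_m$ lies in $W_{m-1}\cup W_m$, and $\|\ell_t\|_{p_m,*}\le\sqrt{\gamma k}\le\sqrt V/n$. By (11), the expected loss of the learner is at most
$$\mathbb E\sum_m\langle p_m,L_m\rangle+O(TV/n).$$

Let $a^*$ be a best action and $p^\circ=(1-\frac1T)\mathbf 1_{a^*}+\frac k{KT}\mathbf 1\in\mathcal P_0$. The total loss of $p^\circ$ exceeds that of $a^*$ by at most $k$. In $\mathbb E\sum_m\langle p_m-p^\circ,L_m\rangle$, replacing $L_m$ by $g_m$ costs $O(1)$.

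Since $p_{m+3}$ minimizes $\Psi+\sum_{j\le m}\langle g_j,\cdot\rangle$, the be-the-leader inequality gives
$$\sum_m\langle p_{m+3}-p^\circ,g_m\rangle\le\Psi(p^\circ)-\min_{\mathcal P_0}\Psi\le\frac{\Lambda K}\eta+\frac{\Lambda k}\gamma .$$
Finally, (11) and Cauchy–Schwarz give $\mathbb E\sum_m\langle p_m-p_{m+3},g_m\rangle=O(NV)$, and $N\le3T/\bar d$. ∎

**Theorem 1:** Choose
$$\eta=\min\Big\{\eta_0,\ \Lambda^{-4}\sqrt{\frac K{(k+\bar d)T}}\Big\},\qquad\gamma=\frac{\Lambda^{-4}}{\sqrt{\bar dT}} .$$
Then STAMP.M has
$$Reg_T=O\Big(\Lambda^5\Big(\sqrt{(k+\bar d)KT}+k\sqrt{\bar dT}\Big)+\Lambda^3\sqrt k\,\bar dK\Big).$$
The last term is dominated by the first when $T\ge\bar d^2K$.

**Proof:** Insert the value of $V$ from Lemma 4 into Lemma 5. If $T\ge\bar d^2K$, then $\sqrt k\,\bar dK\le\sqrt{kKT}$. ∎

### C. Lower bounds on the regret

Throughout this subsection, $k\le K/2$ and $T\ge\bar d^3K$. We use random instances, so the learner may be taken to be deterministic.

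For $d\in\{1,\bar d\}$, form $N=\lfloor T/d\rfloor\ge K$ blocks of $d$ rounds. Any remaining rounds have zero loss, and $Nd\ge T/2$. All vectors of a block arrive at its end. The actions in a block are therefore determined by the feedback from earlier blocks.

Fix $\kappa\in\{1,k\}$ and $\alpha,\epsilon\in(0,1/2]$. Arms $1,\dots,k-\kappa$ are *safe* and have loss zero. The other $K'=K-k+\kappa\ge\max\{2\kappa,K/2\}$ arms are *contested*. Each contested arm gets an independent Bernoulli variable $\theta_i$ of mean $\nu=\kappa/(4K')\le1/8$.

In each block, draw independent signs $\sigma_i$ with conditional means $-\epsilon\theta_i$. Given the signs, the losses of the block are drawn afresh from a law that does not depend on $\theta$. Under this law, arm $i$ has mean $\frac12+\alpha\sigma_i$ in every round.

Let $Y$ be the feedback of a block, and let $\mu_i=\mathbb E[\sigma_i\mid\theta,\text{earlier feedback},Y]$. Define
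$$\mathcal I=\sum_{\text{blocks}}\sum_i\mathbb E[(1-\theta_i)\mu_i^2].$$
Let $Z$ count the omissions of safe arms over all $Nd$ rounds.

**Lemma 6:** (i) The expected regret is at least $\mathbb EZ/4$.

(ii) If $\epsilon^2\mathcal I\le K'/100$, it is also at least $\alpha\epsilon\kappa T/80$.

(iii) Suppose that, given the actions of a block, $Y$ takes at most $H$ values. Then that block contributes at most $2\,\mathbb E\ln H$ to $\mathcal I$.

**Proof:** Compare the learner with the action of least mean loss given $\theta$. Let $F_t$ be the first $\kappa$ contested arms in $a_t$, and let $|\theta|=\sum_i\theta_i$. A round that omits $o$ safe arms has conditional expected regret at least
$$\frac o4+\alpha\epsilon\Big(\min\{\kappa,|\theta|\}-\sum_{i\in F_t}\theta_i\Big). \tag{12}$$
Both terms are nonnegative, which proves (i).

Let $P_i^0,P_i^1$ be the joint laws of $(\theta_j)_{j\ne i}$ and all feedback, given $\theta_i=0$ and $\theta_i=1$. The conditional likelihood ratio of one block is $1-\epsilon\mu_i$, where $\mu_i$ is computed with $\theta_i=0$ and has mean zero under $P_i^0$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, the chain rule gives
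$$\sum_i\mathrm{KL}(P_i^0\|P_i^1)\le\frac{\epsilon^2\mathcal I}{1-\nu}\le\frac87\epsilon^2\mathcal I .$$

Let $\phi_i$ be the fraction of the $Nd$ rounds with $i\in F_t$, so that $\sum_i\phi_i=\kappa$. By Pinsker's inequality,
$$\frac1{K'}\sum_i\mathbb E[\phi_i\mid\theta_i=1]\le\frac\kappa{K'(1-\nu)}+\sqrt{\frac{4\epsilon^2\mathcal I}{7K'}}<0.65 .$$
Thus $\mathbb E\sum_i\theta_i\phi_i\le0.65\,\kappa/4$. On the other hand, Markov's inequality gives
$$\mathbb E\min\{\kappa,|\theta|\}\ge\sum_i\Pr\Big(\theta_i=1,\ \sum_{j\ne i}\theta_j<\kappa\Big)\ge0.75\,\frac\kappa4 .$$
Summing (12) over the rounds proves (ii).

For (iii), condition on $\theta$ and the earlier feedback. The signs are independent, so their mutual informations with $Y$ satisfy $\sum_iI(\sigma_i;Y)\le\ln H$. If $\theta_i=0$, Pinsker's inequality gives $\mathbb E\mu_i^2\le2I(\sigma_i;Y)$. ∎

**Theorem 2:** If $k\le K/2$ and $T\ge\bar d^3K$, then for every learner there is an instance with
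$$Reg_T=\Omega\Big(\sqrt{kKT}+k\sqrt{\bar dT}+\sqrt{\bar dKT/\ln(\bar d+1)}\Big).$$
Hence Theorem 1 is optimal up to logarithmic factors. The first two terms hold even with labels and time stamps.

**Proof:** It suffices to prove each term separately.

For the first, take $\kappa=k$, $d=1$ and $\ell_t(i)=(1+\sigma_i)/2$, so that $\alpha=1/2$. Then $H=2^k$ and $\mathcal I\le2kT$. Apply Lemma 6(ii) with $\epsilon^2=K/(200kT)$.

For the second, draw one fair sign $\sigma$ for each block of length $\bar d$. Give $k$ arms the loss $(1+\sigma)/2$, another $k$ arms the loss $(1-\sigma)/2$, and the rest the loss $1/2$. The learner's expected loss is $kN\bar d/2$. The better of the two sets loses $k\bar d\,|\sum\sigma|/2$ less than this, and $\mathbb E|\sum\sigma|\ge\sqrt{N/2}$ by Khintchine's inequality.

For the third, take $\kappa=1$, $d=\bar d$, losses $(1+\sigma_i)/2$ on the contested arms, and
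$$\epsilon^2=\frac{K'}{700N\ln(\bar d+1)} .$$
If $\mathbb EZ>N$, Lemma 6(i) gives regret at least $T/(8\bar d)\ge\sqrt{\bar dKT}/8$. So suppose that $\mathbb EZ\le N$.

A round with no omission produces $(0,\dots,0,0)$ or $(0,\dots,0,1)$. A round with $o\ge1$ omissions contains $o+1\le2o$ unknown bits. A block with $Z'$ omissions therefore has $H\le(\bar d+1)4^{Z'}$. Hence
$$\mathcal I\le2N\ln(\bar d+1)+3\,\mathbb EZ\le7N\ln(\bar d+1),$$
and Lemma 6(ii) applies. ∎

The last theorem shows that intact vectors are essential, and that the threshold $k\approx\bar d$ does not depend on how entries are ordered.

**Theorem 3:** Let $k\le K/2$ and $T\ge\bar d^3K$.

(a) Suppose the learner sees only the sum of the vectors arriving in each round, or only a separate multiset of entries for each position. Then the minimax regret is $\sqrt{k\bar dKT}$ up to logarithmic factors.

(b) Suppose the vectors are intact and the learner may choose the order of their entries. Then Theorem 1 still holds, and the minimax regret is $\Omega((k\bar d)^{1/4}\sqrt{KT})$.

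**Proof:** (a) Take $\kappa=k$, $d=\bar d$ and losses $(1+\sigma_i)/2$. The feedback is determined by the number of ones in each position, so $H\le(\bar d+1)^k$. Lemma 6 with $\epsilon^2=K/(200kN\ln(\bar d+1))$ gives regret $\Omega(\sqrt{k\bar dKT/\ln(\bar d+1)})$.

For the upper bound, use the experiment that plays one systematic sample $S$ throughout and outputs $L(i)\mathbb I(i\in S)/p(i)$. It satisfies (a)–(d) of Lemma 4 with $V=(\eta+\gamma)kn^2$. Apply Lemma 5 with $\eta=\min\{\eta_0,\sqrt{K/(k\bar dT)}\}$ and $\gamma=1/\sqrt{\bar dT}$.

(b) The learner can choose increasing order, so Theorem 1 applies.

For the lower bound, take $\kappa=k$ and $d=\bar d$. Each round is independently *blank* with probability $3/4$, and then all losses are independent fair bits. Otherwise they are independent bits with means $(1+\sigma_i/\sqrt k)/2$. Thus $\alpha=1/(8\sqrt k)$.

Fix $\theta$, the actions of a block, and an arm $i$ with $\theta_i=0$ that is played $n_i$ times in the block. Revealing the other signs can only increase $\mathbb E\mu_i^2$. Given those signs, let $P_\pm$ be the laws of $Y$ for $\sigma_i=\pm1$. The posterior mean of $\sigma_i$ then has second moment
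$$\frac12\sum_Y\frac{(P_+(Y)-P_-(Y))^2}{P_+(Y)+P_-(Y)}\le\big\|\sqrt{P_+}-\sqrt{P_-}\big\|_2^2 .$$

Pass from $P_+$ to $P_-$ by changing the sign in one round at a time. Let $\psi_\pm$ be the two densities of that round's vector relative to the uniform law on $\{0,1\}^k$. Both are at least $3/4$. Under the uniform law, their difference has mean zero and second moment $\frac1{4k}(1+\frac1k)^{k-1}\le\frac1k$.

Reveal which other rounds are blank, together with the vectors of the other rounds that are not. This can only increase the distance. If $e$ other rounds are blank, what remains is a multiset of $e+1$ vectors. Its density, relative to a multiset of uniform vectors, is the average of $\psi_\pm$ over its members. The squared distance for this step is therefore at most
$$\mathbb E\frac1{3k(e+1)}\le\frac1{k\bar d},$$
because $e$ is binomial with parameters $\bar d-1$ and $3/4$.

The triangle inequality now gives
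$$\mathbb E\mu_i^2\le\min\{1,\ n_i^2/(k\bar d)\}\le n_i/\sqrt{k\bar d}.$$
Since $\sum_in_i=k\bar d$, we obtain $\mathcal I\le N\sqrt{k\bar d}$. Apply Lemma 6(ii) with $\epsilon^2=K/(100N\sqrt{k\bar d})$. ∎

## IV. Conclusion

For $k\le K/2$ and long horizons, removing both time stamps and arm labels multiplies the minimax regret by
$$\sqrt{1+\min\{\bar d/k,\ K/k^2\}},$$
up to logarithmic factors. The shared delay is what keeps this price low, because it lets some entries of a vector date the others.

The logarithmic factors have not been optimized, and the analysis requires an oblivious adversary and a known bound $\bar d$. If the learner may order the entries freely, the exact rate for $k<\min\{\bar d,\sqrt K\}$ remains open.
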